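# Ordered Global Convergence of Overrelaxed Simultaneous Gradient Methods for $Ax=\lambda Bx$ with Simple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The method SIRQIT-G of Longsine and McCormick improves $p$ approximate eigenvectors of $Ax=\lambda Bx$ by $p$ line searches and a Ritz projection. Their global convergence theorem covers the first vector only, and only $B=I$. We treat all $p$ vectors and every positive definite $B$, assuming that the $n$ eigenvalues are simple and $p\le n-2$. For $B=I$, an arbitrarily slight overrelaxation of the last line search makes the vectors converge, in order, to the $p$ lowest eigenvectors from almost every start. The same holds for general $B$ and any positive definite preconditioner if the gradients are suitably projected and all searches are overrelaxed. For unaltered SIRQIT-G with $B=I$ the result is weaker: from almost every start, each vector either has the correct limit or converges superlinearly. Asymptotic rates are obtained, and an example shows that "almost every start" cannot be replaced by the natural nondeficiency condition.

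## I. INTRODUCTION

Consider the computation of the $p$ smallest eigenvalues, with their eigenvectors, of

$$Ax=\lambda Bx, \tag{1}$$

where $A$ and $B$ are real symmetric $n\times n$ matrices, $B$ is positive definite, and no factorization is available. An inexpensive approach is to give each Ritz vector one steepest-descent step for the Rayleigh quotient and then compute new Ritz vectors. Schemes of this kind go back to Samokish (see [2]).

Longsine and McCormick [1] analyzed such a scheme, SIRQIT-G. Their main convergence theorem states that, if $B=I$ and $\lambda_1<\lambda_2$, the first vector tends to the first eigenvector $u_1$ unless the starting subspace is orthogonal to $u_1$. They left two questions open [1, Remark 6]: does the $k$th vector tend to the $k$th eigenvector for each $k$ (*ordered convergence*), and is there a global result for $B\ne I$?

Later work on gradient eigensolvers has produced sharp and cluster-robust rates [3], [4], [5]. These estimates assume a good start or measure progress toward the next eigenvalue below the current Ritz value, so they do not identify the limit of a run started at random. The starting condition for one preconditioned vector is relaxed to an angle condition in [6]. Global convergence of a block is proved in [7] for $B=I$, with no preconditioner and one step size for the whole block. General theorems on saddle avoidance treat constant or prescribed steps [8], [10], or a backtracking rule whose step eventually becomes constant [9]. They do not apply here, because the iteration is not differentiable at invariant subspaces and its $p$ steps depend on $p$ errors that decay at different rates.

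We prove the following, for simple eigenvalues and $p\le n-2$.

1. For $B=I$, ordered convergence holds from almost every start once the last line search of SIRQIT-G is overrelaxed, however slightly. If $p-1$ eigenvectors are wanted, only the step of the guard vector is changed.
2. For every $B$ and every positive definite preconditioner, the same is true of a projected version in which all searches are overrelaxed. No condition is placed on the quality or scaling of the preconditioner.
3. For unaltered SIRQIT-G with $B=I$, and almost every start, a vector can have a wrong limit only if it converges superlinearly. We have not been able to remove this alternative.

We know of no earlier global result on ordered convergence for a method with a separate line search for each Ritz vector. The proof uses the zigzag analysis of Akaike [11] and Forsythe [12], and the passage from local to global saddle avoidance follows the plan of [8], [9]. The additional work lies in controlling the interaction of the columns.

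The method is defined in Sec. II and the convergence theorem is proved in Sec. III. Rates are given in Sec. IV. The examples of Sec. V show that both verbatim extensions of the theorem in [1] are false.

## II. THE SIMULTANEOUS GRADIENT METHOD

The notation is as follows:

- $\lambda_1\le\dots\le\lambda_n$ and $u_1,\dots,u_n$: the eigenvalues and $B$-orthonormal eigenvectors of (1);
- $U_1=(u_1,\dots,u_p)$, $U_2=(u_{p+1},\dots,u_n)$, and $\Lambda_2=\operatorname{diag}(\lambda_{p+1},\dots,\lambda_n)$;
- $R(x)=x^TAx/x^TBx$;
- $K$: a symmetric positive definite preconditioner, possibly $I$;
- $\omega_1,\dots,\omega_p\in[1,2)$: fixed relaxation factors.

The iteration index $(i)$ is usually omitted, and a prime marks the next iteration. Given an $n\times p$ matrix $X$ with $X^TBX=I$, one iteration consists of these steps.

(i) Compute $B$-orthonormal Ritz vectors $Y=(y_1,\dots,y_p)$ in $\operatorname{span}X$, with Ritz values $d_1\le\dots\le d_p$. Ties are resolved arbitrarily. Put $g_k=Ay_k-d_kBy_k$.

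(ii) For $k=1,\dots,p$, put $W_k=(z_1,\dots,z_{k-1},y_k,\dots,y_p)$ and

$$P_k=I-W_kW_k^TB,\qquad \hat g_k=P_kKP_k^Tg_k. \tag{2}$$

If $\hat g_k=0$, put $z_k=y_k$ and $s_k=t_k=0$. Otherwise let $w_k=\hat g_k/\|\hat g_k\|_B$, let $t_k^*$ minimize $R(y_k-tw_k)$, and put

$$t_k=\frac{\omega_kt_k^*}{1+(\omega_k-1)t_k^*},\qquad s_k=\frac{t_k}{\|\hat g_k\|_B},\qquad z_k=\frac{y_k-s_k\hat g_k}{\sqrt{1+t_k^2}}. \tag{3}$$

(iii) Set $X'=Z=(z_1,\dots,z_p)$. Its columns are $B$-orthonormal.

REMARK 1. If $B=K=I$, then $\hat g_k$ is $g_k$ orthogonalized against $z_1,\dots,z_{k-1}$. With all $\omega_k=1$ the method is then exactly SIRQIT-G. For $B\ne I$, (2) differs from the direction in [1] by its two-sided projection against all current columns. Projected directions with columnwise updates also occur in [14]. Rule (3) lengthens short steps by a factor close to $\omega_k$, and for $\omega_k>1$ it keeps $t_k$ bounded.

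REMARK 2. The substitution $x\mapsto B^{1/2}x$ replaces $A,B,K$ by $B^{-1/2}AB^{-1/2}$, $I$, and

$$T=B^{1/2}KB^{1/2}.$$

All proofs use this standard form, with the first matrix again called $A$. Thus $P_k$ is an orthogonal projector, $\hat g_k=P_kTP_kg_k$, and $Y^Tg_k=0$. The matrix $Y^TW_k$ is triangular with positive diagonal. Hence $P_kg_k$, and with it $\hat g_k$, vanishes only if $g_k=0$.

We record the properties of one search with $g_k\neq0$, dropping $k$. Throughout, $c$ denotes a positive constant that may change from line to line. Put $\gamma=w^Tg$ and $b=R(w)-d$. Then $\gamma\ge c\|Pg\|>0$ and

$$R(y-tw)-d=\frac{t^2b-2t\gamma}{1+t^2}.$$

So $t^*$ is the positive root of

$$\gamma t^2+bt-\gamma=0. \tag{4}$$

By (3) and (4),

$$\frac{\gamma}{|b|+\gamma}\le\min(t^*,1)\le t\le\omega t^*.$$

Eliminating $b$ by (4) and using $1/\omega\ge2-\omega$, we obtain

$$d-R(z)=\gamma t\,\frac{2-t/t^*+tt^*}{1+t^2}\ge(2-\omega)\gamma t\ge c\|Pg\|^2. \tag{5}$$

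Equations (3) and (4) also give

$$\frac\omega s=\frac{\hat g^T(A-dI)\hat g}{\hat g^Tg}+(t^*+\omega-1)\|\hat g\|. \tag{6}$$

## III. CONVERGENCE RESULTS

In this section and the next we make the following assumption.

**(H)** The eigenvalues of (1) are simple, $p\le n-2$, and either $T=I$ or $\omega_k>1$ for all $k$.

The $p$-dimensional subspaces of $\mathbb R^n$ form a connected analytic manifold of dimension $\nu=p(n-p)$. A subset will be called *thin* if its Hausdorff dimension is at most $\nu-1$. Thin sets have measure zero, and countable unions of thin sets are thin.

Lemmas 1 and 2 show that every run converges to some set of eigenvectors. Lemmas 3 and 4 describe the final behavior of each column. Lemmas 5 and 6 compare pairs of runs in order to confine wrong convergence to a thin set, and Lemma 7 carries this back to the start.

LEMMA 1. *Each $d_k$ has a limit $\delta_k$. Moreover, $d_k-R(z_k)\to0$, $P_kg_k\to0$, and $Z^TAZ\to\operatorname{diag}(\delta_1,\dots,\delta_p)$.*

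*Proof.* By Ky Fan's minimum principle and (5),

$$\sum_{l\le k}d_l'\le\sum_{l\le k}R(z_l)\le\sum_{l\le k}d_l .$$

All partial sums therefore converge, so each $d_k$ does, and the decreases in (5) tend to zero. Both the diagonal and the ordered eigenvalues of $Z^TAZ$ tend to $(\delta_1,\dots,\delta_p)$. Comparing Frobenius norms shows that its off-diagonal entries tend to zero. ■

Lemma 1 does not yet give $g_k\to0$, since a long step in an earlier column could make $P_kg_k$ much smaller than $g_k$. The next proof excludes this.

LEMMA 2. *The limits $\delta_1,\dots,\delta_p$ are distinct eigenvalues. With suitable signs, each $y_k$ tends to a unit eigenvector $v_k$ for $\delta_k$, and $t_k\to0$.*

*Proof.* Call any subsequential limit of $(Y,Z,Y')$ a *limit configuration*. Its member $Y'$ is the first member of another limit configuration. In every limit configuration, $g_l=(A-\delta_lI)y_l$ is orthogonal to the columns of $Y$ and satisfies $P_lg_l=0$. Thus

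$$g_l\in\operatorname{span}(z_1,\dots,z_{l-1}). \tag{7}$$

A *cluster* is a maximal set $J=\{k,\dots,m\}$ of indices with a common value $\delta_l=\lambda$, and $k$ is its *leading* index. Put $Q=A-\lambda I$ and $L=\operatorname{span}(y_{k+1},\dots,y_m)$. We show by induction over the clusters that, in every limit configuration:

(a) $Qy_k=0$;

(b) $g_{k+1},\dots,g_m$ are linearly independent, and $g_l\in\operatorname{span}(z_k,\dots,z_{l-1})$ for $l\in J$;

(c) $\operatorname{span}(z_k,\dots,z_m)=\operatorname{span}(y_k)+QL$, and $Q^2L=L$.

For an earlier cluster, (a) and (c) show that the span of its vectors $y_l,g_l$ is $A$-invariant and contains its vectors $z_l$. This span is orthogonal to $y_l$ for $l\in J$, and therefore also to $g_l$ for $l\in J$. Hence (7) gives (a) and the inclusion in (b). Since $\lambda$ is simple, $Q$ is injective on $L$. This completes (b) and shows that $QL=\operatorname{span}(z_k,\dots,z_{m-1})$.

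By (a) applied to $Y'$, we have $y_k'=\pm y_k$. By Lemma 1, $\operatorname{span}(z_k,\dots,z_m)=\operatorname{span}(y_k',\dots,y_m')$. Since $QL\perp y_k$, the first part of (c) follows, and $L'=QL$.

For the second part, consider $\varphi=\sum_{l\in J}\|g_l\|^2$. In a limit configuration, let $H,H'$ be orthonormal bases of $L,L'$. Then

$$\varphi=\|QH\|_F^2=\|H'^TQH\|_F^2\le\|QH'\|_F^2=\varphi'.$$

Equality implies $QL'\subset L$, that is, $Q^2L=L$. In that case $\varphi$ is a sum of eigenvalues of $Q^2$, so it lies in a fixed finite set. If the sequence $\varphi^{(i)}$ did not converge, it would cross downward infinitely often through some level outside that set. A limit configuration along these crossings would have $\varphi=\varphi'$ equal to that level, which is impossible. So $\varphi^{(i)}$ converges, equality holds in every limit configuration, and (c) is proved.

By (a), each leading column converges, up to sign, to an eigenvector. The residuals of the nonleading columns are linearly independent in every limit configuration, by (b) and the orthogonality between clusters. By compactness they are uniformly independent for large $i$.

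Suppose now that some cluster has more than one element, and let $k$ lead the first such cluster. We return to the actual iterates. By (c), $z_l-y_l\to0$ for $l<k$. By (b), the angle between the lines through $z_k$ and $g_{k+1}$ tends to zero. Hence $y_k^Tz_k\to0$ and $t_k\to\infty$. This is impossible if $\omega_k>1$, so (H) gives $T=I$. In that case

$$\hat g_l=g_l-\sum_{j<l}(z_j^Tg_l)z_j,\qquad \operatorname{span}Z=\operatorname{span}\{y_l-s_lg_l:1\le l\le p\},$$

and $s_l\|\hat g_l\|^2\to0$ by (5).

It follows that $\hat g_k=g_k+o(\|g_k\|)$. Since $t_k\to\infty$, the angle between the lines through $g_k\ne0$ and $g_{k+1}$ tends to zero. Also,

$$y_k^T\hat g_{k+1}=-(z_k^Tg_{k+1})(y_k^Tz_k),$$

so $\|\hat g_{k+1}\|\ge c/t_k$ and $s_{k+1}=o(t_k^2)$. Since $t_k^2=s_k\cdot s_k\|\hat g_k\|^2=o(s_k)$, we conclude that

$$1+s_{k+1}=o(s_k). \tag{8}$$

Choose bounded vectors $a=a^{(i)}$ in the span of the nonleading residuals, with $a^Tg_{k+1}=1$ and $a^Tg_l=0$ for the other nonleading $l$. Then $Y^Ta=0$ and $|a^Tg_k|\ge c\|g_k\|$. Put $\tau_l=s_la^Tg_l$.

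For a leading index $j$, simplicity of $\delta_j$ gives

$$\|y_j'-y_j\|=O(\|g_j\|+\|g_j'\|)\to0.$$

Write $y_j'=\sum_l\theta_l(y_l-s_lg_l)$. Multiplication by $Y^T$ gives $\theta=Y^Ty_j+Y^T(y_j'-y_j)$, and multiplication by $a^T$ gives $\sum_l\theta_l\tau_l=-a^T(y_j'-y_j)$. Therefore

$$|\tau_j|=O\Big((\|g_j\|+\|g_j'\|)\big(1+\max_l|\tau_l|\big)\Big). \tag{9}$$

Every nonleading $\tau_l$ equals $0$ or $s_{k+1}$, so (9) implies $\max_l|\tau_l|\le1+s_{k+1}$ for large $i$. Now take $j=k$ in (9), and use (8) and $|\tau_k|\ge cs_k\|g_k\|$. We get $\|g_k\|=o(\|g_k\|+\|g_k'\|)$. Thus $\|g_k'\|>\|g_k\|>0$ for all large $i$, contrary to $g_k\to0$.

All clusters are therefore singletons, and (a) and (c) give the lemma. ■

We now introduce coordinates near the limit. Let $E$ be the orthogonal complement of $v_1,\dots,v_p$, and let $T_0$ be the compression of $T$ to $E$. Define the invertible operators

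$$Q_k=(A-\delta_kI)|_E,\qquad C_k=T_0^{1/2}Q_kT_0^{1/2},\qquad N_k=Q_k^{-1}T_0^{-1/2}.$$

The point $x=(x_1,\dots,x_p)\in E^p$ represents the span of the vectors $v_k+N_kx_k$. Near $x=0$ the Ritz pairs are analytic in $x$, with $y_k=v_k+N_kx_k+O(\|x\|^2)$. Since $y_k=v_k$ whenever $x_k=0$, the remainder is in fact $O(\|x\|\,\|x_k\|)$. Hence

$$d_k-\delta_k=x_k^TC_k^{-1}x_k+O(\|x\|\,\|x_k\|^2). \tag{10}$$

Likewise $g_k=G_k(x)x_k$, where

$$G_k(x)=\int_0^1(\partial_{x_k}g_k)(x_1,\dots,\tau x_k,\dots,x_p)\,d\tau,\qquad G_k(0)=T_0^{-1/2}.$$

Put $\xi_k=s_kx_k$, so that $z_k$ is the normalization of $y_k-P_kTP_kG_k(x)\xi_k$. If $\xi$ is regarded as an independent variable, this recursion makes $P_k$ analytic in $(x,\xi_1,\dots,\xi_{k-1})$. It also gives the new coordinates as an analytic function $x'=\Phi(x,\xi)$ near $(0,0)$. The linear part of $\Phi_k$ is $x_k-C_k\xi_k$, and $\Phi_k=0$ whenever $x_k=\xi_k=0$. With $\varepsilon=\|x\|+\|\xi\|$, it follows that

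$$x_k'=x_k-C_k\xi_k+O\big(\varepsilon(\|x_k\|+\|\xi_k\|)\big). \tag{11}$$

The error in column $k$ is thus small relative to that column, whatever the sizes of the others in comparison.

Along the run, $P_kTP_kG_k(x)\to T_0^{1/2}$ and $t_k\to0$ by Lemma 2. Hence $\xi\to0$, and (11) applies for large $i$. If $x_k$ then vanishes, it stays zero. For $x_k\ne0$ put $h_k=x_k/\|x_k\|$ and $\alpha_k=h_k^TC_kh_k$. From (6),

$$\omega_k/s_k=\alpha_k+O(\varepsilon). \tag{12}$$

LEMMA 3. *The steps $s_k$ are bounded, and $\varepsilon\to0$ geometrically. Unless $x_k$ is eventually zero, $\liminf\alpha_k>0$.*

*Proof.* Take a column that is not eventually zero, and drop its index. By (12), $s\ge s_0>0$, so (11) gives $x'=(I-sC)x+O(\varepsilon s\|x\|)$. Since $C$ is invertible, $s\|x\|=O(\|x\|+\|x'\|)$. Put $f(x)=x^TC^{-1}x$. Using $s\alpha=\omega+O(\varepsilon s)$, we find

$$f(x')=f(x)-(2-\omega)s\|x\|^2+O\big(\varepsilon(\|x\|^2+\|x'\|^2)\big). \tag{13}$$

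Fix $\kappa>0$ with $2\kappa<\min\{(2-\omega)s_0,\ \|C\|^{-1}\}$. Let $x_-$ be the component of $x$ in the negative spectral subspace of $C$. On the cone $f(x)\le\kappa\|x\|^2$ we have $\|x_-\|\ge c\|x\|$. For large $i$, (13) shows that an iterate in this cone is followed by another, and then

$$\|x_-'\|\ge(1+cs)\|x_-\|-O(\varepsilon s\|x\|)\ge\|x_-\|.$$

Since $x\to0$, no late iterate can lie in the cone. Thus $\kappa\|x\|^2\le f(x)\le\|C^{-1}\|\,\|x\|^2$ for large $i$, and (13) becomes

$$(1-O(\varepsilon))f(x')+(2-\omega)s\|x\|^2\le(1+O(\varepsilon))f(x).$$

This bounds $s$ and gives $f(x')\le(1-c)f(x)$. The claim about $\alpha$ follows from (12). ■

Column $k$ is called *superlinear* if $\|g_k'\|=o(\|g_k\|)$, or equivalently $\|x_k'\|=o(\|x_k\|)$. This includes a column whose residual is eventually zero. Any other column is called *regular*.

The next lemma is a perturbed and overrelaxed form of the zigzag theorem of [11], [12]. Moment functions such as the function $V$ in its proof are used for quadratic problems in [13].

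LEMMA 4. *For a regular column, $h_k^{(i)}$ converges along even $i$ and along odd $i$. Both limits are orthogonal to the negative spectral subspace of $C_k$. If $\omega_k>1$, column $k$ is regular unless $x_k$ is eventually zero.*

*Proof.* Again take a column that is not eventually zero. Put

$$q=(\alpha I-\omega C)h,\qquad\beta=\|q\|,\qquad V=\beta^2+(\omega-1)\alpha^2=\omega^2h^TC^2h-\omega\alpha^2 .$$

By (11), (12), and Lemma 3, $x'=(s\|x\|/\omega)(q+O(\varepsilon))$. Therefore

$$\|x'\|/\|x\|=\beta/\alpha+O(\varepsilon),\qquad \beta h'=q+O(\varepsilon). \tag{14}$$

Since $h^Tq=(1-\omega)\alpha$,

$$\beta h^Tq'=\beta q^Th'+(\alpha'-\alpha)\beta h^Th'=\beta^2-(\omega-1)\alpha(\alpha'-\alpha)+O(\varepsilon).$$

Expanding $\|q'-\beta h\|^2$ now gives

$$V'-V=\|q'-\beta h\|^2+(\omega-1)(\alpha'-\alpha)^2+O(\varepsilon). \tag{15}$$

As $V$ is bounded and $\varepsilon$ is summable, $V$ has a limit $V_\infty$, and both nonnegative terms in (15) tend to zero. If $V_\infty=0$, then $\omega=1$ by Lemma 3, and the column is superlinear by (14).

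Let $V_\infty>0$. Then $\liminf\beta>0$, because $\beta^2=V$ for $\omega=1$ and $\beta\ge(\omega-1)\alpha$ for $\omega>1$. So the column is regular. From $\beta'h''=q'+O(\varepsilon)=\beta h+o(1)$ we get $\beta'-\beta\to0$ and $h''-h\to0$. We also get

$$(\alpha'I-\omega C)(\alpha I-\omega C)h=\beta^2h+o(1). \tag{16}$$

Every limit point of $h$ therefore lies in the sum of at most two eigenspaces of $C$.

Let $E_\mu$ be the spectral projectors of $C$, and consider the weights $\|E_\mu h\|^2$. On a given pair of eigenspaces, $V=V_\infty$ is a nontrivial quadratic equation for one weight. So the vector of weights has finitely many limit points. Since $h''-h\to0$, it converges along each parity.

Suppose the weight of $\mu$ has a positive limit along one parity. By (14), $E_\mu h''=\theta E_\mu h+O(\varepsilon)$ with a scalar $\theta$, and $\theta\to1$ because $h''-h\to0$. Thus $E_\mu h/\|E_\mu h\|$ changes by $O(\varepsilon)$ in two iterations, and it converges along that parity. This proves the first assertion.

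Finally, let $Ce=\mu e$ with $\mu<0$. If $e^Th$ has a nonzero limit along one parity, then by (14) it has one along both. In that case $e^Tx'=(1+s|\mu|+o(1))e^Tx$, which contradicts $x\to0$. ■

To compare runs, write $\Psi(x)=\Phi(x,\xi(x))$ for the actual iteration, and put

$$F_k(x_k)=x_k-\frac{\omega_k}{\alpha_k}C_kx_k,\qquad \Gamma(a,\eta)=\{x:\ 0<\|x_k\|\le\eta,\ \alpha_k\ge a\ \text{ for all }k\}.$$

For an index set $\mathcal S$, let $x_{\mathcal S}=(x_k)_{k\in\mathcal S}$.

LEMMA 5. *Fix $a>0$. For all small $\eta$, the following statements hold on $\Gamma(a,\eta)$, with constants independent of $\eta$.*

(a) *$\Psi$ is Lipschitz, and $\Psi_k(x)-F_k(x_k)$ has Lipschitz constant $O(\eta)$.*

(b) *Let $T=I$. If $x$ and $\tilde x$ differ only in the columns of $\mathcal S$, then for $k\notin\mathcal S$,*

$$\|\Psi_k(x)-\Psi_k(\tilde x)\|=O\big((\|x_{\mathcal S}\|+\|\tilde x_{\mathcal S}\|)\,\|x_{\mathcal S}-\tilde x_{\mathcal S}\|\big).$$

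*Proof.* Put $\rho=\|x_k\|$ and $\zeta=(x,\xi_1,\dots,\xi_{k-1},\rho)$. Each of $g_k$, $\hat g_k$, $\|\hat g_k\|$, and $\gamma$ is $\rho$ times an analytic function of $(\zeta,h_k)$. The number $b$ is analytic in $(\zeta,h_k)$, and it is positive at $\zeta=0$ when $\alpha_k>0$. From $t^*=2\gamma/(b+\sqrt{b^2+4\gamma^2})$ and (3), we obtain

$$\xi_k=\sigma_k(\zeta,h_k)\,x_k,\qquad\sigma_k(0,h_k)=\omega_k/\alpha_k,$$

where $\sigma_k$ is analytic near the compact set $\{\zeta=0,\ \|h_k\|=1,\ \alpha_k\ge a\}$.

We use the inequality $\|x_k\|\,\|h_k-\tilde h_k\|\le2\|x_k-\tilde x_k\|$. Induction on $k$ shows that $\xi_k=O(\|x_k\|)$ and that $\xi_k$ is Lipschitz in $x$. The difference $\sigma_k(\zeta,h)-\sigma_k(0,h)$ is $O(\eta)$, with Lipschitz constants $O(1)$ in $\zeta$ and $O(\eta)$ in $h$. By the same inequality, $\xi_k-\omega_kx_k/\alpha_k$ has Lipschitz constant $O(\eta)$. The nonlinear part of $\Phi$ also has Lipschitz constant $O(\eta)$, and (a) follows.

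For (b), the reflection $J_l=I-2v_lv_l^T$ commutes with $A$ and with $T=I$. Replacing $(x_l,\xi_l)$ by $(-x_l,-\xi_l)$ replaces each $G_k$ by $J_lG_k$ and each $P_k$ by $J_lP_kJ_l$. It replaces $y_k,z_k$ by $J_ly_k,J_lz_k$, with an additional minus sign when $k=l$. So $\Phi_k$ and $\sigma_k$ are unchanged for $k\ne l$.

Thus, for $k\notin\mathcal S$, these functions are even in $(x_{\mathcal S},\xi_{\mathcal S})$, and their derivatives in those variables are $O(\|x_{\mathcal S}\|+\|\xi_{\mathcal S}\|)$. We already know that $\xi_{\mathcal S}=O(\|x_{\mathcal S}\|)$ and that $\xi$ is Lipschitz. The bound in (b) follows first for the $\xi_k$ with $k\notin\mathcal S$, in increasing order of $k$, and then for the $\Psi_k$. ■

LEMMA 6. *There is a thin set $\mathcal N$ with the following property. If no residual ever vanishes in a run, and some regular column $k$ has $\delta_k>\lambda_k$, then the run enters $\mathcal N$.*

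*Proof.* Fix the limit eigenvectors, the sets $\mathcal R$ and $\mathcal S$ of regular and superlinear columns, and a rational $a>0$ below every $\liminf\alpha_l$. There are countably many such choices, so it suffices to treat one. If $T\ne I$, then $\mathcal S$ is empty, by (H) and Lemma 4.

Let $\bar h=(\bar h_l^0,\bar h_l^1)_{l\in\mathcal R}$ be the even and odd limit directions of one such run. Put

$$D_j=\operatorname{diag}\big(DF_l(\bar h_l^j)\big)_{l\in\mathcal R},$$

with $j$ read modulo 2. Since $\delta_k>\lambda_k$, some eigenvector of $A$ with eigenvalue below $\delta_k$ lies in $E$. So $C_ke=\mu e$ for some $e\ne0$ and $\mu<0$. By Lemma 4, $e^T\bar h_k^j=0$, whence

$$e^TDF_k(\bar h^j_k)=\Big(1+\frac{\omega_k|\mu|}{(\bar h_k^j)^TC_k\bar h_k^j}\Big)e^T .$$

Thus $D_1D_0$ has an eigenvalue greater than 1.

For small $\eta\in(0,1)$, let $\mathcal N(\bar h,\eta)$ consist of the points $x$ whose iterates $x^{(j)}=\Psi^j(x)$ satisfy, for all $j\ge0$,

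$$x^{(j)}\in\Gamma(a,\eta),\qquad\|h_l^{(j)}-\bar h_l^j\|<\eta\quad(l\in\mathcal R),\qquad\|x_{\mathcal S}^{(j)}\|\le\eta^{j+2}.$$

For two points $x,\tilde x$ of this set, define the weighted difference

$$\Delta_j=\Big(x^{(j)}_{\mathcal R}-\tilde x^{(j)}_{\mathcal R},\ \ \eta^{j+1}\big(x^{(j)}_{\mathcal S}-\tilde x^{(j)}_{\mathcal S}\big)\Big).$$

We claim that, uniformly in $j$,

$$\Delta_{j+1}=\operatorname{diag}(D_j,0)\,\Delta_j+O(\eta\|\Delta_j\|). \tag{17}$$

The vectors with direction within $\eta$ of $\bar h_l^j$ form a convex cone. On it, $DF_l=DF_l(\bar h_l^j)+O(\eta)$, because $DF_l$ is homogeneous of degree zero. For the first component of (17), change the columns in $\mathcal R$ using Lemma 5(a), and then those in $\mathcal S$ using Lemma 5(b). The second change contributes $O(\eta^{j+2}\|x^{(j)}_{\mathcal S}-\tilde x^{(j)}_{\mathcal S}\|)=O(\eta\|\Delta_j\|)$. The second component of $\Delta_{j+1}$ is $O(\eta^{j+2}\|x^{(j)}-\tilde x^{(j)}\|)=O(\eta\|\Delta_j\|)$, since $\Psi$ is Lipschitz. This proves (17).

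Let $M=\operatorname{diag}(D_1D_0,0)$. Split $\Delta=\Delta^++\Delta^-$ along the invariant subspaces of $M$ for the eigenvalues of modulus $>1$ and $\le1$. The first subspace is nonzero. In suitable norms,

$$|M\Delta^+|\ge\kappa_+|\Delta^+|,\qquad|M\Delta^-|\le\kappa_-|\Delta^-|,\qquad\kappa_+>\kappa_->1.$$

Choose $\eta=\eta(\bar h)$ sufficiently small. Then, for even $j$, two applications of (17) preserve the inequality $|\Delta_j^+|\ge|\Delta_j^-|$ and, under it, enlarge $|\Delta_j^+|$ by a factor of at least $\kappa_-$. The sequence $\Delta_j$ is bounded, so necessarily $|\Delta_0^+|\le|\Delta_0^-|$. After a linear change of coordinates, $\mathcal N(\bar h,\eta)$ is therefore a Lipschitz graph over a subset of a proper subspace. Hence it is thin.

By Lindelöf's theorem, countably many of the open $\eta(\bar h)$-neighborhoods cover all the limit directions that occur. If the limit directions of a run lie in the neighborhood of $\bar h$, then $x^{(i)}\in\mathcal N(\bar h,\eta(\bar h))$ for all large even $i$. Here the condition on $x_{\mathcal S}$ holds by superlinearity. The union of these countably many sets has the required property. ■

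Let $\Omega$ be the open set of $p$-dimensional subspaces that contain no eigenvector and have distinct Ritz values. On $\Omega$ all $\hat g_k$ are nonzero, by Remark 2, and all $\gamma$ are positive. The iteration is therefore an analytic map of subspaces on $\Omega$, which we again denote by $\Psi$.

LEMMA 7. *The complement of $\Omega$ is thin, and the preimage in $\Omega$ of any thin set under $\Psi$ is thin.*

*Proof.* The subspaces containing a given $u_j$ form a manifold of dimension $\nu-(n-p)\le\nu-2$.

Now let a subspace $\mathcal X$ contain no eigenvector and have a multiple Ritz value $\theta$. It contains a plane $L$ such that $(A-\theta I)L$ is a plane orthogonal to $\mathcal X$. For a basis $H$ of $L$, the condition $H^T(A-\theta I)H=0$ consists of three equations. They are independent: the variation $(A-\theta I)HS$ of $H$ changes the left side by $GS+S^TG$, where $G=H^T(A-\theta I)^2H$ is positive definite. So the pairs $(\theta,L)$ form a manifold of dimension $1+2(n-2)-3=2n-6$. For each pair, $\mathcal X/L$ is a $(p-2)$-dimensional subspace of a space of dimension $n-4$. These $\mathcal X$ thus form a set of dimension at most

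$$2n-6+(p-2)(n-p-2)=\nu-2 .$$

The complement of $\Omega$ is closed and has codimension at least two. In particular, $\Omega$ is connected.

We next find a point where $D\Psi$ is nonsingular. Use the coordinates with $v_k=u_k$, so that every $C_k$ is positive definite. If all $x_k\ne0$, then $\eta x\in\Omega$ for small $\eta$, and Lemma 5(a) gives

$$D\Psi(\eta x)=\operatorname{diag}(DF_k(x_k))+O(\eta).$$

It suffices to make each $DF_k(x_k)$ nonsingular.

If $\omega_k>1$, let $x_k$ be an eigenvector for the least eigenvalue $\mu_1$ of $C_k$. Then $DF_k(x_k)=I-\omega_kC_k/\mu_1$ is negative definite.

If $\omega_k=1$, then $T=I$, and $C_k$ has simple eigenvalues $\mu_1<\mu_2<\cdots$, at least two in number. Let $e_1,e_2,\dots$ be unit eigenvectors for them, and take $x_k=e_1+e_2$. On the invariant plane spanned by $e_1,e_2$,

$$F_k(\theta_1,\theta_2)=\frac{(\mu_2-\mu_1)\theta_1\theta_2}{\mu_1\theta_1^2+\mu_2\theta_2^2}\,(\theta_2,-\theta_1).$$

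Near $(1,1)$ this map turns each ray through a right angle and scales it by a positive factor, so its derivative is nonsingular. For $j\ge3$ we have $DF_k(x_k)e_j=(1-2\mu_j/(\mu_1+\mu_2))e_j\ne0$.

Since $\Omega$ is connected, the critical points of $\Psi$ form a proper analytic subset, which is thin. The rest of $\Omega$ is covered by countably many open sets on which $\Psi$ is a diffeomorphism. The lemma follows. ■

**THEOREM 1.** *Assume* (H).

(a) *For every start there are indices $j_1<\dots<j_p$ such that each $y_k^{(i)}$ converges geometrically, up to sign, to $u_{j_k}$.*

(b) *There is a set $\mathcal E$ of subspaces, of Hausdorff dimension at most $p(n-p)-1$, with the following property. If $\operatorname{span}X^{(0)}\notin\mathcal E$, then for each $k$ either $j_l=l$ for all $l\le k$, or $\omega_k=1$ and column $k$ is superlinear.*

(c) *In particular, if $\omega_p>1$ and $\operatorname{span}X^{(0)}\notin\mathcal E$, then, with suitable signs,*

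$$\lim_{i\to\infty}y_k^{(i)}=u_k,\qquad\lim_{i\to\infty}d_k^{(i)}=\lambda_k,\qquad k=1,\dots,p.$$

*Proof.* Part (a) follows from Lemmas 2 and 3. Let $\mathcal E_0$ be the union of $\mathcal N$ and the complement of $\Omega$, and define

$$\mathcal E_{m+1}=\{\mathcal X\in\Omega:\Psi(\mathcal X)\in\mathcal E_m\},\qquad\mathcal E=\bigcup_{m\ge0}\mathcal E_m .$$

By Lemmas 6 and 7, $\mathcal E$ is thin. A run that starts outside $\mathcal E$ avoids $\mathcal N$ and stays in $\Omega$, so none of its residuals vanishes.

If $j_k=k$, then $j_l=l$ for all $l\le k$. If $j_k>k$, Lemma 6 shows that column $k$ is superlinear, and Lemma 4 then gives $\omega_k=1$. This proves (b), and (c) is the case $k=p$. ■

REMARK 3. If $X^{(0)}$ is obtained by $B$-orthonormalizing a random matrix with a density, its span lies outside $\mathcal E$ with probability one. The three statements of Sec. I correspond to three choices in Theorem 1:

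1. $B=K=I$ and $\omega_1=\dots=\omega_{p-1}=1<\omega_p$;
2. arbitrary $B$ and $K$, with all $\omega_k>1$;
3. $B=K=I$ and all $\omega_k=1$.

REMARK 4. The theorem leaves three cases open: the superlinear alternative when $\omega_p=1$, multiple eigenvalues, and the original search direction of [1] when $B\ne I$. In each of them we lack the convergence of directions on which Lemma 6 rests. For the first column with $B=I$, the theorem of [1] retains the advantages of an explicit starting condition and of requiring only $\lambda_1<\lambda_2$.

## IV. RATES OF CONVERGENCE

Suppose that a run has ordered convergence. Then $C_k$ is similar to

$$(\Lambda_2-\lambda_kI)^{1/2}\,U_2^TBKBU_2\,(\Lambda_2-\lambda_kI)^{1/2}.$$

Let $\mu_{\min}$ and $\mu_{\max}$ be its extreme eigenvalues, and put

$$r_1=\Big(\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}\Big)^2 .$$

For $K=I$ this is the quantity $r_1$ of [1, Theorem 2]. That theorem assumes ordered convergence and bounds the asymptotic reduction factor of one line search by $r_1+r_2-r_1r_2$, where $r_2\in[0,1)$ is a coupling term caused by $B$. For a full iteration of the present method, the factor has a limit and no coupling term appears.

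**THEOREM 2.** *Assume* (H). *In a run with ordered convergence in which $g_k$ never vanishes, the limit*

$$\rho_k=\lim_{i\to\infty}\frac{d_k^{(i+1)}-\lambda_k}{d_k^{(i)}-\lambda_k}$$

*exists, and $\rho_k\le\max\{r_1,(\omega_k-1)^2\}$. If $\omega_k>1$, then $\rho_k$ equals either $(\omega_k-1)^2$ or $(\tilde\mu-\mu)^2/(\tilde\mu+\mu)^2$ for two eigenvalues $\mu<\tilde\mu$ of $C_k$.*

*Proof.* For a superlinear column, (10) gives $\rho_k=0$, and Lemma 4 gives $\omega_k=1$. Let the column be regular, and drop $k$. By (10), (12), and (13), the quotient in the theorem is

$$1-\frac{\omega(2-\omega)}{\alpha\,h^TC^{-1}h}+O(\varepsilon). \tag{18}$$

Pass to the limit along one parity, keeping the same symbols. Then $\beta'=\beta>0$, (15) gives $(\omega-1)(\alpha'-\alpha)=0$, and (16) holds exactly. Multiplying (16) by $h^TC^{-1}$ gives

$$(\alpha\alpha'-\beta^2)\,h^TC^{-1}h=\omega(\alpha+\alpha'-\omega\alpha)=\omega(2-\omega)\alpha' .$$

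The limit of (18) is therefore $\beta^2/(\alpha\alpha')$. This is the same for both parities, so $\rho_k$ exists.

If $h$ is an eigenvector of $C$, then $\beta=(\omega-1)\alpha$. Hence $\omega>1$, $\alpha'=\alpha$, and $\rho_k=(\omega-1)^2$. Otherwise $h$ involves two eigenvalues $\mu<\tilde\mu$, and (16) yields

$$\alpha+\alpha'=\omega(\mu+\tilde\mu),\qquad\alpha\alpha'-\beta^2=\omega^2\mu\tilde\mu .$$

Consequently

$$\rho_k=1-\frac{\omega^2\mu\tilde\mu}{\alpha\alpha'}\le1-\frac{4\mu\tilde\mu}{(\mu+\tilde\mu)^2}\le r_1 .$$

The first inequality is an equality when $\omega>1$, because then $\alpha=\alpha'$. ■

Thus the overrelaxation needed in Theorem 1(c) preserves the bound $r_1$ as long as $\omega_k\le1+\sqrt{r_1}$.

## V. EXAMPLES

The natural analogue for $p$ vectors of the starting condition in [1] is that $U_1^TBX^{(0)}$ be nonsingular. The first example shows that this does not imply ordered convergence, even for $B=I$.

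EXAMPLE 1. Let $n=4$, $p=2$, and $B=K=I$, with arbitrary $\omega_1,\omega_2\in[1,2)$. Let $X^{(0)}$ consist of the coordinate vectors $e_1,e_2$, and let

$$A=\begin{pmatrix}-1&0&1&0\\0&3&4&1\\1&4&-1&12\\0&1&12&-21\end{pmatrix}.$$

Here $Y=X^{(0)}$ and $\hat g_1=e_3$. Since $b=0$, we get $t_1^*=t_1=1$ and $z_1=(e_1-e_3)/\sqrt2$, with $R(z_1)=-2$. Next, $\hat g_2=(2,0,2,1)^T$ and $R(\hat g_2)=3=d_2$. So $t_2=1$, and $z_2$ is a multiple of $(-2,3,-2,-1)^T$, which is a null vector of $A$.

The matrix $A$ is negative definite on $\operatorname{span}(e_1,e_4)$, and $R(e_2)>0$. Hence $\lambda_2<\lambda_3=0<\lambda_4$. Also $\lambda_1\le-21$, while $\lambda_2\ge-6$ by interlacing and Gershgorin's theorem for the leading $3\times3$ block. So (H) holds and $z_2=\pm u_3$. From then on $d_1\le-2$, and $\pm u_3$ remains the second Ritz vector forever.

Nevertheless $U_1^TX^{(0)}$ is nonsingular. Otherwise a nonzero combination of $u_3$ and $u_4$ would lie in $\operatorname{span}(e_1,e_2)$, which forces $u_4=(\theta_1,\theta_2,2\theta_3,\theta_3)^T$. By the Perron–Frobenius theorem we may take all $\theta_j>0$. But the third row of $Au_4=\lambda_4u_4$, minus twice the fourth, gives $\theta_1+2\theta_2+4\theta_3=0$.

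The second example shows that the theorem of [1] does not extend verbatim to $B\ne I$, even for the first vector.

EXAMPLE 2. Let $p=1$, $\omega_1=1$, and $K=I$, so that $T=B$ and the search plane is that of SIRQIT-G. In standard form, take $A=\operatorname{diag}(-1,0,2)$ and $y=(1,1,1)^T/\sqrt3$. Then $g$ is a positive multiple of $(-4,-1,5)^T$. The vector $e=(1,0,1)^T$ has $e^Tg>0$, so some symmetric positive definite $B$ satisfies $Bg=e$. For this $B$, the search plane $\operatorname{span}(y,e)$ contains the eigenvector $u_2$. Since $R(u_2)=0<R(y)$, it is the minimizer in that plane. The iteration therefore stops at $u_2$ after one step, although $u_1^Ty\ne0$.
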